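# THE MMSSS2 CONJUGATE GRADIENT METHOD NEEDS NO PRECONDITIONER IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the MMSSS2 conjugate gradient method in two variables under exact line search. Suppose that some linear change of variables, unknown to the method, gives the objective the condition number $K$. We prove that any nine consecutive iterations multiply the optimality gap by at most $1-c/K^2$, where $c>0$ is an absolute constant, however badly the original problem is scaled. The order $K^2$ is sharp. No scaling-free bound holds for the Fletcher–Reeves method when $K>1$, or for MMSSS2 in three variables when $K\ge24$. At a smooth planar minimizer of finite order with a rank-one Hessian, we also determine exactly when MMSSS2 has a uniform local linear rate.

*Key words and phrases.* Conjugate gradient method, exact line search, restart, condition number, singular minimizer.

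## 1. Introduction

This paper concerns the problem

$$\min\{f(\mathbf x)\mid \mathbf x\in\mathbb R^2\},\tag{1.1}$$

where $f$ is continuously differentiable. With $\mathbf g_k=\nabla f(\mathbf x_k)$, a conjugate gradient method generates

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\qquad \mathbf d_0=-\mathbf g_0,\qquad \mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1}.\tag{1.2}$$

The line search is exact throughout. By this we mean that $\alpha_k>0$,

$$\mathbf g_{k+1}^T\mathbf d_k=0,\quad\text{and } f \text{ is nonincreasing on the segment from }\mathbf x_k\text{ to }\mathbf x_{k+1}.\tag{1.3}$$

The Fletcher–Reeves (FR) formula [2], the Polak–Ribière–Polyak (PRP) formula [3] and Zhang's NPRP formula [4] are

$$\beta_k^{FR}=\frac{\|\mathbf g_k\|^2}{\|\mathbf g_{k-1}\|^2},\quad \beta_k^{PRP}=\frac{\mathbf g_k^T(\mathbf g_k-\mathbf g_{k-1})}{\|\mathbf g_{k-1}\|^2},\quad \beta_k^{NPRP}=\frac{\|\mathbf g_k\|^2-\frac{\|\mathbf g_k\|}{\|\mathbf g_{k-1}\|}|\mathbf g_k^T\mathbf g_{k-1}|}{\|\mathbf g_{k-1}\|^2}.$$

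Malik, Mamat, Abas, Sulaiman and Sukono [1] obtained the MMSSS2 formula by making three changes to NPRP and truncating at zero. They proved global convergence under a strong Wolfe line search. Their proof uses only the bound $0\le\beta_k\le\frac52\|\mathbf g_k\|^2/\|\mathbf d_{k-1}\|^2$, which steepest descent also satisfies. It therefore cannot show what the changes achieve.

Their test set suggests where to look. If a function is a sum of identical two-variable blocks and the initial point repeats one pair, then every iterate repeats one pair, and the run is a planar run. Counting these cases, more than half of the 98 problems in [1] are planar. We ask whether MMSSS2 has a special property in the plane. The answer is that bad scaling cannot slow it down by more than a bounded amount.

The worst-case rates of Das Gupta, Freund, Sun and Taylor [7] for FR and PRP are expressed in the Euclidean condition number. Independence of the scaling is usually expected of methods that learn a metric. Lewis and Overton [9] observed it for BFGS on $\|A\mathbf x\|$, and Burke, Lewis and Overton [8] conjectured it for Shor's r-algorithm on quadratics. In the plane it is elementary for PRP, and for FR restarted every two steps, because these methods enforce the affinely invariant relation $(\mathbf g_k-\mathbf g_{k-1})^T\mathbf d_k=0$ at least every second step. Without such a mechanism, Powell [5, 6] showed that a conjugate gradient method need not recover from a bad direction. MMSSS2 neither enforces this relation nor restarts on a schedule. We know of no earlier scaling-free bound, beyond quadratics, for such a formula.

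Singular minimizers are the limiting case of bad scaling. Under fourth-order growth, Davis, Drusvyatskiy and Jiang [10] reach accuracy $\varepsilon$ locally with $O(\log^2(1/\varepsilon))$ gradient evaluations by using Polyak steps; see also [11]. Their result holds in every dimension. Ours is planar and counts exact line searches, but it gives a linear rate, does not use the optimal value, and covers convex minimizers of every finite order with a rank-one Hessian.

Section 2 describes the formula in terms of angles. Section 3 proves the scaling-free rate (Theorem 3.1) and treats singular minimizers (Theorem 3.2). Section 4 shows that the exponent and the dimension in Theorem 3.1 are sharp, and that FR lacks the property.

## 2. Formula and Algorithm in the Plane

Write $G_k=\|\mathbf g_k\|$, $\mathbf y_k=\mathbf g_{k+1}-\mathbf g_k$, $\mathbf s_k=\mathbf x_{k+1}-\mathbf x_k$, $f_k=f(\mathbf x_k)$ and $[t]_+=\max\{t,0\}$. The formula of [1] is

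$$\beta_k=\frac{\Big[G_k^2-\Big(1+\dfrac{G_k}{\|\mathbf y_{k-1}\|}\Big)|\mathbf g_k^T\mathbf g_{k-1}|\Big]_+}{0.4\,\|\mathbf d_{k-1}\|^2+0.6\,G_{k-1}^2}.\tag{2.1}$$

**Algorithm 1.** *(MMSSS2 with exact line search)*

Step 1. Choose $\mathbf x_0$. Put $k=0$ and $\beta_0=0$.

Step 2. If $\mathbf g_k=\mathbf 0$, stop, with the convention $\mathbf x_j=\mathbf x_k$ for $j>k$.

Step 3. Form $\mathbf d_k$ from (1.2) and (2.1), and find $\mathbf x_{k+1}$ satisfying (1.3).

Step 4. Increase $k$ by one and return to Step 2.

We say that the method *restarts* at $k$ if $\beta_k=0$. Let $\theta_k\in[0,\pi/2)$ be the angle between $\mathbf d_k$ and $-\mathbf g_k$, and let $\rho_k=G_{k+1}/G_k$. Then $\theta_0=0$, and (1.2) and (1.3) give

$$\mathbf g_k^T\mathbf d_k=-G_k^2,\qquad \|\mathbf d_k\|=\frac{G_k}{\cos\theta_k},\qquad \tan\theta_{k+1}=\frac{\beta_{k+1}\|\mathbf d_k\|}{G_{k+1}}.$$

The use of these relations is due to Powell [5], as is the idea of restarting when $|\mathbf g_k^T\mathbf g_{k-1}|/G_k^2$ is large.

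**Lemma 2.1.** *As long as $\mathbf g_{k+1}\neq\mathbf 0$, Algorithm 1 satisfies*

$$|\mathbf g_{k+1}^T\mathbf g_k|=G_kG_{k+1}\sin\theta_k,\qquad|\det(\mathbf g_k,\mathbf g_{k+1})|=G_kG_{k+1}\cos\theta_k,\tag{2.2}$$

$$\tan\theta_{k+1}=\frac{\cos\theta_k}{0.4+0.6\cos^2\theta_k}\Big[\rho_k-\Big(1+\frac{G_{k+1}}{\|\mathbf y_k\|}\Big)\sin\theta_k\Big]_+,\tag{2.3}$$

$$\tan\theta_{k+1}\le\tfrac52\rho_k,\qquad G_{k+1}\cos\theta_{k+1}\ge\tfrac13\min\{G_k,G_{k+1}\}.\tag{2.4}$$

*If also $\beta_k=0$, then $\mathbf g_{k+2}$ is a multiple of $\mathbf y_k$.*

*Proof.* In the plane, $\mathbf g_{k+1}$ spans the line orthogonal to $\mathbf d_k$. This gives (2.2), and substitution in (2.1) gives (2.3). The first part of (2.4) follows. So does the second, because

$$(G_{k+1}\cos\theta_{k+1})^{-2}=G_{k+1}^{-2}(1+\tan^2\theta_{k+1})\le G_{k+1}^{-2}+\tfrac{25}4G_k^{-2}.$$

If $\beta_k=0$, then $\mathbf g_{k+1}^T\mathbf g_k=0$ and $\beta_{k+1}=\rho_k^2$. Hence $\mathbf y_k^T\mathbf d_{k+1}=0$. Since $\mathbf y_k\ne\mathbf 0$ and $\mathbf g_{k+2}^T\mathbf d_{k+1}=0$, the last assertion follows. □

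## 3. Convergence Analysis Under Exact Line Search

**Definition 3.1.** For $K\ge1$, the class $\mathcal F_K$ consists of the $C^1$ functions on $\mathbb R^2$ for which there is a symmetric positive definite matrix $H$ such that $f-\frac12\mathbf x^TH\mathbf x$ and $\frac K2\mathbf x^TH\mathbf x-f$ are convex. We write $f^*=\min f$.

For $C^2$ functions this means $H\preceq\nabla^2f\preceq KH$. There is no restriction on the condition number of $H$.

When a method creeps along a narrow valley, the component of the gradient along the valley is almost constant. The next lemma shows that MMSSS2 can do this without restarting only if the preceding gradient was already of the size of that component. This will let us trace slow progress backward to the first step, where it is impossible.

**Lemma 3.1.** *There are absolute constants $\zeta_0\in(0,\frac12)$ and $M\ge1$ with the following property. Suppose that a run of Algorithm 1 has $\beta_{k+1},\dots,\beta_{k+7}>0$, and that for some unit vector $\mathbf v$ and some $a>0$,*

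$$|\mathbf v^T\mathbf g_j-a|\le\zeta_0a\qquad(k\le j\le k+7).\tag{3.1}$$

*Then $k\ge1$, and*

$$\max\{G_{k-1},G_k,G_{k+1}\}\le Ma,\qquad|\det(\mathbf g_k,\mathbf g_{k+1})|\ge a^2/M.$$

*Proof.* It suffices to show, for small $\zeta_0$, that $G_k/a$ and $G_{k+1}/a$ are bounded and that $\theta_k$ is bounded away from $0$ and $\pi/2$, all by absolute constants. Indeed, $\theta_k>0$ implies $k\ge1$, (2.4) gives $G_{k-1}\le\frac52G_k/\tan\theta_k$, and (2.2) bounds the determinant from below.

Suppose that this fails. Then there is a sequence of runs, possibly on different functions, that satisfy the hypotheses with $\zeta_0\to0$ and along which one of

$$G_k/a\to\infty,\qquad G_{k+1}/a\to\infty,\qquad\theta_k\to0,\qquad\theta_k\to\pi/2\tag{3.2}$$

holds. All limits below refer to this sequence, and all indices lie in $[k,k+7]$.

By rotating and multiplying $f$ by a constant, we may assume $\mathbf v=(0,1)$ and $a=1$. Passing to a subsequence, each $G_j$ has a limit in $[1,\infty]$. Writing $\mathbf g_j=(z_j,1+o(1))$, we get from (2.2)

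$$G_jG_{j+1}\cos\theta_j=\big|(1+o(1))z_j-(1+o(1))z_{j+1}\big|.\tag{3.3}$$

We first prove four implications.

**(a)** *If $\rho_j\to0$, then $\theta_{j+1}\to0$, $\mathbf g_{j+1}\to\mathbf v$ and $G_j\tan\theta_j=O(1)$.*

The first assertion follows from (2.4). Since $\beta_{j+1}>0$, (2.3) gives $\sin\theta_j<\rho_j$. Thus $\mathbf g_j$ and $\mathbf g_{j+1}$ are asymptotically orthogonal. Also $G_j\to\infty$, so the line spanned by $\mathbf g_j$ tends to the first axis. Therefore $\mathbf g_{j+1}\to\mathbf v$, and $G_j\sin\theta_j<G_{j+1}\to1$.

**(b)** *If $G_{j-1}\to\infty$ and $G_j\to\infty$, then $\rho_j\to0$.*

By (2.4), $G_j\cos\theta_j\to\infty$. By (3.3), $G_j\cos\theta_j\le(1+o(1))(1+1/\rho_j)$.

**(c)** *If $\theta_j\to0$ and $G_j$ is bounded, then $\rho_{j+1}\to\infty$.*

By (2.2), $\mathbf g_{j+1}^T\mathbf g_j=o(G_{j+1}^2)$ and $\|\mathbf y_j\|\ge G_{j+1}\cos\theta_j$. Since $\|\mathbf d_j\|\sim G_j$, (2.1) gives $\beta_{j+1}G_j^2\sim G_{j+1}^2$. Thus

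$$\mathbf g_j^T\mathbf d_{j+1}=-\mathbf g_j^T\mathbf g_{j+1}-\beta_{j+1}G_j^2=-\lambda G_{j+1}^2\quad\text{with }\lambda\to1.$$

The vector $\mathbf p=\mathbf g_j-\lambda\mathbf g_{j+1}$ is orthogonal to $\mathbf d_{j+1}$, so it is parallel to $\mathbf g_{j+2}$. We have $\mathbf v^T\mathbf p=o(1)$, and $\|\mathbf p\|\ge\lambda G_{j+1}\cos\theta_j$ by (2.2). Hence

$$\frac{1+o(1)}{G_{j+2}}=\frac{|\mathbf v^T\mathbf p|}{\|\mathbf p\|}=\frac{o(1)}{G_{j+1}}.$$

**(d)** *If $\rho_{j-1}\to\infty$, then $G_j\tan\theta_j\to\infty$.*

Here (3.3) gives $\cos\theta_{j-1}\sim1/G_{j-1}$, and $G_j/\|\mathbf y_{j-1}\|\to1$. So (2.3) gives $G_j\tan\theta_j\ge(1+o(1))\rho_{j-1}^2$.

Now suppose that $\rho_j\to0$ for some $j\le k+3$. By (a), the direction of $\mathbf d_{j+1}$ tends to $-\mathbf v$. Since $\mathbf g_{j+2}\perp\mathbf d_{j+1}$ and $\mathbf v^T\mathbf g_{j+2}\to1$, we get $G_{j+2}\to\infty$. By (c) at $j+1$ we have $\rho_{j+2}\to\infty$, and then (b) gives $\rho_{j+3}\to0$. So $G_{j+3}\tan\theta_{j+3}$ is bounded by (a) and unbounded by (d). Thus none of $\rho_k,\dots,\rho_{k+3}$ tends to $0$.

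It follows that $G_k,G_{k+1},G_{k+2}$ are bounded. Indeed, if $G_j\to\infty$, then either $G_{j+1}$ is bounded and $\rho_j\to0$, or (b) gives $\rho_{j+1}\to0$. By (c), $\theta_k\to0$ is now impossible as well.

Finally, if $\theta_k\to\pi/2$, then (3.3) gives $\mathbf y_k\to\mathbf 0$. The expression inside the bracket in (2.3) then becomes negative, contrary to $\beta_{k+1}>0$. This excludes every case of (3.2). □

Each of the three changes to NPRP was used. The additional term $|\mathbf g_k^T\mathbf g_{k-1}|$ gives (a), the new denominator gives (b), and the factor $G_k/\|\mathbf y_{k-1}\|$ excludes the last case.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for every $K\ge1$, every $f\in\mathcal F_K$ and every $\mathbf x_0\in\mathbb R^2$, Algorithm 1 satisfies*

$$f_{k+9}-f^*\le\Big(1-\frac c{K^2}\Big)(f_k-f^*)\qquad\text{for all }k\ge0.$$

*Proof.* We may assume $f^*=0$, $H=\operatorname{diag}(\kappa,1)$ with $\kappa\ge1$, and $\mathbf g_{k+9}\ne\mathbf 0$. Put $\|\mathbf s\|_H^2=\mathbf s^TH\mathbf s$ and $\|\mathbf g\|_*^2=\mathbf g^TH^{-1}\mathbf g$. The standard inequalities for smooth strongly convex functions [12, Section 2.1], applied in the variable $H^{1/2}\mathbf x$, give

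$$\|\mathbf g_j\|_*^2\ge2f_j,\qquad f_j-f_{j+1}\ge\frac{(\mathbf g_j^T\mathbf d_j)^2}{2K\|\mathbf d_j\|_H^2}.\tag{3.4}$$

They also give $\mathbf y_j^T\mathbf s_j\ge\|\mathbf s_j\|_H^2$ and $\mathbf y_j^T\mathbf s_j\ge\|\mathbf y_j\|_*^2/K$, so that

$$\mathbf y_j^T\mathbf d_j\ge K^{-1/2}\|\mathbf y_j\|_*\|\mathbf d_j\|_H.\tag{3.5}$$

The vector $\mathbf d_j$ is parallel to the rotation of $\mathbf g_{j+1}$ through a right angle, and that rotated vector has $H$-norm $\sqrt\kappa\|\mathbf g_{j+1}\|_*$. Hence, for every vector $\mathbf p$,

$$\frac{|\mathbf p^T\mathbf d_j|}{\|\mathbf d_j\|_H}=\frac{|\det(\mathbf p,\mathbf g_{j+1})|}{\sqrt\kappa\,\|\mathbf g_{j+1}\|_*}.\tag{3.6}$$

Set $\zeta=\zeta_0/20$ and $C=(9M^6/\zeta)^2$. There are two cases.

*Case 1: $\kappa<CK$.* We have $G_j^2\ge\|\mathbf g_j\|_*^2\ge2f_j$ and $\|\mathbf d_k\|_H^2\le\kappa\|\mathbf d_k\|^2$. By (3.4) and (2.4), or $\theta_0=0$ when $k=0$,

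$$f_k-f_{k+1}\ge\frac{G_k^2\cos^2\theta_k}{2K\kappa}\ge\frac{f_k}{9CK^2}.$$

*Case 2: $\kappa\ge CK$.* Define

$$q_j=\frac{|\mathbf g_j^T\mathbf d_j|}{\|\mathbf d_j\|_H\|\mathbf g_{j+1}\|_*}=\frac{|\det(\mathbf g_j,\mathbf g_{j+1})|}{\sqrt\kappa\,\|\mathbf g_{j+1}\|_*^2},$$

and call step $j$ *slow* if $q_j\le\zeta/\sqrt K$. By (3.4), a step that is not slow satisfies $f_j\ge(1+\zeta^2/K^2)f_{j+1}$. It therefore suffices to show that nine consecutive steps cannot all be slow.

Since $\mathbf y_j^T\mathbf d_j=|\mathbf g_j^T\mathbf d_j|$, (3.5) shows that a slow step satisfies

$$\|\mathbf y_j\|_*\le\zeta\|\mathbf g_{j+1}\|_*,\qquad\text{and hence}\qquad\|\mathbf g_j\|_*\ge(1-\zeta)\|\mathbf g_{j+1}\|_*.\tag{3.7}$$

If $\beta_j=0$, then $\mathbf g_{j+2}$ is parallel to $\mathbf y_j$ by Lemma 2.1. Using (3.5), and (3.6) with $\mathbf p=\mathbf g_{j+2}$, we get

$$q_{j+1}\ge K^{-1/2}\,\|\mathbf g_{j+1}\|_*/\|\mathbf g_{j+2}\|_*.$$

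By (3.7) and $\zeta<\frac12$, step $j+1$ is then not slow.

Suppose that steps $k,\dots,k+8$ are slow. Then $\beta_k,\dots,\beta_{k+7}>0$, and (3.7) gives

$$\|\mathbf g_j-\mathbf g_k\|_*\le\big((1-\zeta)^{-7}-1\big)\|\mathbf g_k\|_*\le\zeta_0\|\mathbf g_k\|_*\qquad(k\le j\le k+7).$$

By the Cauchy–Schwarz inequality, (3.1) holds with $\mathbf v=H^{-1}\mathbf g_k/\|H^{-1}\mathbf g_k\|$ and $a=\mathbf v^T\mathbf g_k$. So Lemma 3.1 applies, and $k\ge1$. The second coordinate of any vector $\mathbf g$ is at most $\|\mathbf g\|_*$ in modulus. Therefore

$$a^2/M\le|\det(\mathbf g_k,\mathbf g_{k+1})|\le Ma\big(\|\mathbf g_k\|_*+\|\mathbf g_{k+1}\|_*\big)\le3Ma\|\mathbf g_k\|_*.$$

It follows that

$$q_{k-1}\le\frac{G_{k-1}G_k}{\sqrt\kappa\,\|\mathbf g_k\|_*^2}\le\frac{9M^6}{\sqrt\kappa}\le\frac\zeta{\sqrt K}.$$

Thus steps $k-1,\dots,k+7$ are slow. Repeating the argument, we find that steps $0,\dots,8$ are slow. This contradicts the conclusion $k\ge1$. □

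We now turn to singular minimizers, where convexity is not required.

**Assumption 1.** *The function $f$ is $C^\infty$ near a local minimizer at which its Hessian has rank one. We normalize so that the minimizer is $\mathbf 0$, $f(\mathbf 0)=0$, and $\nabla^2f(\mathbf 0)=\operatorname{diag}(1,0)$ in orthonormal coordinates $(u,w)$. Let $u=\psi(w)$ be the local solution of $f_u=0$. We assume that*

$$h(w):=f(\psi(w),w)=\eta w^{2m}+O(w^{2m+1})$$

*for some $\eta>0$ and some integer $m\ge2$.*

The curve $u=\psi(w)$ is the Morse ravine of [10]. Let $\nu\in\{2,3,\dots,\infty\}$ be the order of vanishing of $\psi$ at $0$.

**Theorem 3.2.** *Suppose that Assumption 1 holds.*

(i) *If $\nu\ge m$, there is $\tau>0$ such that, for every $\mathbf x_0$ near $\mathbf 0$, Algorithm 1 satisfies $f_{k+9}\le(1-\tau)f_k$ for all $k\ge0$. The condition $\nu\ge m$ holds if $m=2$, and also if $f$ is convex near $\mathbf 0$.*

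(ii) *If $\nu<m$, then for every fixed $N$ we have $f_N/f_0\to1$ as $R\downarrow0$, where $\mathbf x_0=(\psi(R),R)$. This holds for Algorithm 1 and for every other method that keeps $f$ nonincreasing along each segment $[\mathbf x_k,\mathbf x_{k+1}]$.*

*Proof.* Put $\xi=u-\psi(w)$. Taylor's formula gives $f=h(w)+\frac12A(u,w)\xi^2$, where $A$ is smooth and $A(\mathbf 0)=1$. Thus $f_u=(1+o(1))\xi$ and $f_w=h'(w)+o(\xi)$. On a small closed ball $B$ we therefore have

$$f\ge h(w),\qquad f\asymp\xi^2+w^{2m},\qquad\|\nabla f\|\asymp|\xi|+|w|^{2m-1}.\tag{3.8}$$

For small $\ell>0$, a path on which $f$ is nonincreasing cannot leave $U_\ell=\{\mathbf x\in B:f(\mathbf x)<\ell\}$.

(i) We claim that there are $\ell,\tau,C>0$ with the following property. If $\mathbf x_0\in U_\ell$ and $f_{j+1}>(1-\tau)f_j$ for $k\le j\le k+8$, then

$$k\ge1\qquad\text{and}\qquad f_{k-1}-f_k\le Cf_k^{2-1/m}.\tag{3.9}$$

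Given the claim, decrease $\ell$ until $C\ell^{1-1/m}<\tau$. Then (3.9) implies $f_k>(1-\tau)f_{k-1}$. Backward induction, as in Theorem 3.1, excludes nine such steps in a row and proves the rate.

If the claim is false, there is a sequence of counterexamples with $\ell\to0$, $\tau\to0$ and $C\to\infty$. Let $R=f_k^{1/(2m)}\to0$. Since $\nu\ge m$,

$$F_R(X,Y):=R^{-2m}f(R^mX,RY)\ \longrightarrow\ F(X,Y):=\tfrac12(X-\gamma Y^m)^2+\eta Y^{2m}$$

in $C^2$ on compact sets. Here $\gamma$ is the coefficient of $w^m$ in $\psi$, possibly zero.

The rescaled iterates $Z_k,\dots,Z_{k+9}$ are bounded by (3.8), and $F_R\to1$ uniformly on the polygon joining them. A coercive polynomial is not constant on any nontrivial segment. So, along a subsequence, all ten points tend to one point $P$ with $F(P)=1$. Put $\hat{\mathbf g}_j=\nabla F_R(Z_j)$. Then

$$\hat{\mathbf g}_j\to\mathbf p=(p_1,p_2):=\nabla F(P)\ne\mathbf 0,\qquad \mathbf g_j=\operatorname{diag}(R^m,R^{2m-1})\,\hat{\mathbf g}_j.$$

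*Case 1: $p_1\ne0$.* Then $\mathbf g_j/R^m\to(p_1,0)$ for $j=k,k+1,k+2$. By (2.1), eventually $\beta_{k+1}=0$. This gives $\mathbf g_{k+2}^T\mathbf g_{k+1}=0$, which is incompatible with these limits.

*Case 2: $p_1=0$.* Then $P$ lies on $X=\gamma Y^m$ with $Y\ne0$, so $Q=\nabla^2F(P)$ is positive definite.

Suppose that $\beta_j=0$ along a subsequence, for some $k\le j\le k+7$. Let $\mathbf e$ be a limit point of the unit vectors in the direction of $Z_{j+1}-Z_j$. The line search gives $\mathbf p^T\mathbf e=0$. By Lemma 2.1, $\hat{\mathbf g}_{j+2}$ is parallel to

$$\hat{\mathbf g}_{j+1}-\hat{\mathbf g}_j=(Q+o(1))(Z_{j+1}-Z_j).$$

So $Q\mathbf e$ is parallel to $\mathbf p$, and $\mathbf e^TQ\mathbf e=0$, which is impossible.

Hence Lemma 3.1 eventually applies, with $\mathbf v=(0,\operatorname{sign}p_2)$ and $a=|p_2|R^{2m-1}$. It gives $k\ge1$ and $G_{k-1},G_k\le Ma$. By (3.8), $\xi_{k-1}$ and $\xi_k$ are $O(a)$. Write $\mathbf s_{k-1}=(\Delta u,\Delta w)$. Orthogonality to $\mathbf g_k$ gives $|\Delta w|\le2M|\Delta u|$, while $\psi'(0)=0$ gives

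$$|\Delta u|\le|\xi_k-\xi_{k-1}|+o(1)|\Delta w|.$$

Thus $\|\mathbf s_{k-1}\|=O(a)$. Since $\mathbf g_k^T\mathbf s_{k-1}=0$, Taylor's formula yields $f_{k-1}-f_k=O(a^2)=O(f_k^{2-1/m})$. This contradicts $C\to\infty$ and proves the claim.

If $m=2$, then $\nu\ge m$ is automatic. If $f$ is convex, then $f(\psi(w)/2,w/2)\le h(w)/2$, and (3.8) gives $\psi(w)/2-\psi(w/2)=O(w^m)$. The left side vanishes to order exactly $\nu$, so $\nu\ge m$.

(ii) Write $\psi(w)\sim\gamma w^\nu$ with $\gamma\ne0$, and rescale by $u=R^\nu X$, $w=RY$. By (3.8), the polygon through the iterates lies in a set where $Y=O(1)$ and $X-\gamma Y^\nu=O(R)$. The curve $X=\gamma Y^\nu$ contains no nontrivial segment, so the first $N$ rescaled steps tend to zero. Thus $Y_N\to1$, and $f_0\ge f_N\ge h(RY_N)\sim h(R)=f_0$. □

For example, part (i) applies near the minimizer of $(x_1+x_2-3)^2+(x_1-x_2+1)^4$. This is the block of the Extended Tridiagonal 1 function tested in [1].

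## 4. Worst-Case Examples

The first example is a zigzag of the kind familiar from steepest descent [13]. The function is chosen so that the first step enters the zigzag, while $K$ is only of the order of the square root of the Euclidean condition number.

**Theorem 4.1.** *For every $K\ge24$ there are $f\in\mathcal F_K$ and a nonoptimal $\mathbf x_0$ for which Algorithm 1 satisfies*

$$f_k-f^*\ge\frac1{221}\Big(1-\frac{216}{K^2}\Big)^{2k}(f_0-f^*)\qquad\text{for all }k\ge0.$$

*Proof.* Let $r=1-216/K^2\in[\frac35,1)$, and consider the equation

$$\frac{b(1-0.6b^2)}{1-b^2}+b+\frac{rb}{\sqrt{1+r^2+2rb}}=r.\tag{4.1}$$

Its left side is below $0.31$ at $b=0.1$ and above $1$ at $b=0.45$. So it has a root $b\in(0.1,0.45)$. Put

$$z=\sqrt{\frac{1+b}{1-b}},\qquad t=\frac{z(1-b)}b,\qquad\Lambda=z^2\,\frac{1+r}{1-r}\in\Big[4,\frac{K^2}{36}\Big],$$

$$\lambda_1=\sqrt\Lambda\,\frac{1-z/t}{1-2z/(t\sqrt\Lambda)},\qquad\lambda_2=\frac{\sqrt\Lambda}{1+b}.$$

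Since $z/t<9/11$, we have $\sqrt\Lambda/6\le\lambda_1\le\sqrt\Lambda$. Also $1\le\lambda_2\le\sqrt\Lambda$.

Let $f(u,w)=\varphi_1(u)+\varphi_2(w)$, where each $\varphi_i$ is $C^1$ and piecewise quadratic, with $\varphi_i(0)=\varphi_i'(0)=0$ and

$$\varphi_1''(u)=\begin{cases}\Lambda,&u>-z/\Lambda,\\ \lambda_1,&u<-z/\Lambda,\end{cases}\qquad\varphi_2''(w)=\begin{cases}1,&w<1,\\ \lambda_2,&w>1.\end{cases}$$

Then $f^*=0$, and $f\in\mathcal F_K$ with $H=\operatorname{diag}(\sqrt\Lambda/6,1)$.

Take $\mathbf x_1=(z/\Lambda,1)$ and $\mathbf x_0=\mathbf x_1+\Lambda^{-1/2}\,t\,(-1,z)$. The choice of $\lambda_1,\lambda_2$ gives $\mathbf g_0=t(-1,z)$, which is orthogonal to $\mathbf g_1=(z,1)$. So the first step does end at $\mathbf x_1$. Moreover $\beta_1=t^{-2}$, and

$$\mathbf d_1=-\Big(\frac z{1+b},\frac1{1-b}\Big).$$

Let $S=\operatorname{diag}(-1,1)$. The stepsize $(1-r)(1-b)$ leads to the point $rS\mathbf x_1$, where the gradient $rS\mathbf g_1$ is orthogonal to $\mathbf d_1$. Hence $\mathbf x_2=rS\mathbf x_1$, and

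$$|\mathbf g_2^T\mathbf g_1|=rbG_1^2,\qquad\|\mathbf y_1\|^2=(1+r^2+2rb)G_1^2,\qquad\|\mathbf d_1\|^2=\frac{G_1^2}{1-b^2}.$$

By (2.1) and (4.1), $\beta_2=rb$, which gives $\mathbf d_2=rS\mathbf d_1$. On the box $|u|\le z/\Lambda$, $|w|\le1$, the function $f$ is a quadratic form invariant under $S$. So the step repeats, and $f_k=r^{2(k-1)}f_1$ for $k\ge1$.

Finally, $f_1\ge\frac12$, and convexity gives $f_0-f_1\le\Lambda^{-1/2}G_0^2\le(1+b)/b^2\le110$. Thus $f_0\le221f_1$. □

For $K\ge24$ and $\varepsilon\le10^{-3}$, Theorems 3.1 and 4.1 show that the worst-case number of iterations needed on $\mathcal F_K$ to reduce the gap by a factor $\varepsilon$ is $\Theta(K^2\log(1/\varepsilon))$.

The next theorem shows that Theorem 3.1 depends on both the formula and the dimension.

**Theorem 4.2.** *In each of the following settings there is $c_K>0$ such that, for every $N$, some function in the class and some nonoptimal initial point give $f_N-f^*\ge c_K(f_0-f^*)$:*

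(i) *the FR method with exact line search on $\mathcal F_K$, for any $K>1$;*

(ii) *Algorithm 1 on the three-dimensional analogue of $\mathcal F_K$, for any $K\ge24$.*

*Proof.* (i) Let $F(X,Y)=\frac12X^2+\varphi(Y)$, where $\varphi(0)=0$ and $\varphi'(Y)=Y+\omega\sin\pi Y$. Fix $\omega\in(0,1/\pi)$ with $(1+\pi\omega)/(1-\pi\omega)\le K$. Then $f(u,w)=F(\sqrt\kappa\,u,w)$ lies in $\mathcal F_K$ for every $\kappa>0$, and $f^*=0$. Start at $(X_0,Y_0)=(1/\kappa,1)$.

For FR we have $\mathbf d_k/G_k^2=-\sum_{j\le k}\mathbf g_j/G_j^2$. In the variables $(X,Y)$, the search direction is therefore

$$\mathbf p_k=-\sum_{j=0}^k\frac{(\kappa X_j,\ \varphi'(Y_j))}{\kappa X_j^2+\varphi'(Y_j)^2}.$$

Let $\kappa\to\infty$. The term $j=0$ tends to $(1,1)$. A later term tends to $(1/X_j,0)$, provided that the $j$th iterate has a limit $(X_j,Y_j)$ with $X_j\ne0$. The minimizer of $F$ on a line depends continuously on the line. So the iterates converge as long as this proviso holds, and we now work with their limits.

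Every $\mathbf p_k$ has second coordinate $-1$. Thus $Y_k$ is nonincreasing. Moreover, $\nabla F(X_{k+1},Y_{k+1})\perp\mathbf p_k$ shows that $Y_{k+1}\ne0$ implies $X_{k+1}\ne0$.

The first step ends at $(-t,1-t)$, where $t=\varphi'(1-t)$, so that $\frac12<t<1$. Then $\mathbf p_1=(1/t-1,-1)$. This ray crosses $Y=0$ at $X=(1-2t)/t<0$, where $F$ is still strictly decreasing along it. Hence $Y_2<0$. The proviso therefore holds at every step, and $Y_N\le Y_2$ for $N\ge2$. Consequently

$$\lim_{\kappa\to\infty}f_N/f_0\ge\varphi(Y_2)/\varphi(1)>0,$$

and the right side does not depend on $N$.

(ii) Take $f$ and $\mathbf x_0$ from Theorem 4.1. Minimize $f(\mathbf x)+\frac12\omega^2x_3^2$ from $(\mathbf x_0,1/\omega)$, and let $\omega\to0$. The planar run never terminates, so (2.1) and the exact stepsize are continuous at each of its states. By induction on $k$, the planar parts of the iterates and directions, and the scalars $\alpha_k,\beta_k$, tend to those of the planar run. The third components of $\mathbf g_k$ and $\mathbf d_k$ are $O(\omega)$. So at step $N$ the term $\frac12\omega^2x_3^2$ tends to $\frac12$, while the initial value is $f(\mathbf x_0)+\frac12$. □

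Under exact line search, the Conjugate Descent and Dai–Yuan methods coincide with FR. Part (i) therefore covers three of the six methods compared with MMSSS2 in [1].

## 5. Conclusion

In two variables and under exact line search, the worst-case complexity of MMSSS2 on $\mathcal F_K$ has order $K^2\log(1/\varepsilon)$ for large $K$, where $K$ is the condition number after an unknown linear preconditioning. The reason is that, on a badly scaled problem, a long stretch of slow steps can only follow another slow step. The same mechanism gives a uniform local linear rate at a singular minimizer satisfying Assumption 1 exactly when $\nu\ge m$.

The constant in Theorem 3.1 comes from a compactness argument and has not been computed. We have not treated line searches with a fixed positive tolerance, and we do not know whether NPRP itself satisfies Theorem 3.1.
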